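\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[a4paper,margin=30mm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}

\title{A Short Convergence Proof for the Cayley-free Two-Step Algorithm
for Inverse Singular Value Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short proof of the convergence theorem of Fan, Shen, Luo and
Lou for their Cayley-free two-step algorithm for inverse singular value problems.
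The assumptions are theirs: the prescribed singular values are positive and
distinct, the Jacobian matrix at a solution is nonsingular, and the initial point
and the initial approximate inverse Jacobian are sufficiently accurate. We show
that the iterates converge to that solution with root-convergence rate at least
three. The proof follows the residuals of the equations that define a singular
value decomposition and never estimates the distance to exact singular vectors.
It consists of a check of the correction formulas, the expansion of one matrix
product, and a scalar induction.

\medskip
\noindent\textbf{Keywords:} inverse singular value problem, two-step algorithm,
residual, cubic root-convergence

\noindent\textbf{AMS subject classifications:} 65F18, 65F15, 15A18
\end{abstract}

\section{Introduction}\label{sec1}

An inverse singular value problem (ISVP) asks for a matrix of a given structure
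with prescribed singular values. Such problems occur, for example, in circuit
theory and computed tomography; see the references in \cite{FSLL}. Let
$m\ge n\ge1$, let $A_0,A_1,\dots,A_n\in\R^{m\times n}$, and put
\begin{equation}\label{A}
A(\bm c):=A_0+\sum_{j=1}^n c_jA_j,\qquad \bm c=(c_1,\dots,c_n)^T\in\R^n .
\end{equation}
Denote the singular values of $A(\bm c)$ by
$\sigma_1(\bm c)\ge\dots\ge\sigma_n(\bm c)$. The following formulation is due to
Chu \cite{Chu}.

\begin{problem}[ISVP]
For prescribed $\sigma_1^*\ge\dots\ge\sigma_n^*\ge0$, find a zero $\bm c^*\in\R^n$ of
\begin{equation}\label{f}
\bm f(\bm c):=(\sigma_1(\bm c)-\sigma_1^*,\ \dots,\ \sigma_n(\bm c)-\sigma_n^*)^T .
\end{equation}
\end{problem}

Throughout the paper we assume that
\begin{equation}\label{distinct}
\sigma_1^*>\sigma_2^*>\dots>\sigma_n^*>0 .
\end{equation}
It is then a standard fact that $\bm f$ is continuously differentiable near a
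solution $\bm c^*$, with
\begin{equation}\label{jacobi}
[\bm f'(\bm c)]_{ij}=\bm u_i^TA_j\bm v_i,\qquad 1\le i,j\le n,
\end{equation}
where $\bm u_i,\bm v_i$ are the $i$-th left and right singular vectors in any
singular value decomposition (SVD) of $A(\bm c)$. Indeed, near $\bm c^*$ the
number $\sigma_i(\bm c)^2$ is a simple positive eigenvalue of
$A(\bm c)^TA(\bm c)$. So it is smooth in $\bm c$, and its $j$-th partial derivative is
$\bm v_i^T(A_j^TA(\bm c)+A(\bm c)^TA_j)\bm v_i=2\sigma_i(\bm c)\bm u_i^TA_j\bm v_i$.

Newton's method for $\bm f(\bm c)=0$ needs a new SVD in every iteration. Chu
\cite{Chu} replaced the SVD by an update of approximate singular vectors through
Cayley transforms, and Vong, Bai and Jin \cite{VBJ} removed the Jacobian equations
by updating an approximate inverse. For inverse eigenvalue problems, Aishima
\cite{Ai1,Ai2} dispensed with the Cayley transform by linearizing the
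orthogonality conditions as well. Wei and Chen carried this idea over to the ISVP
(see \cite[Section 1]{FSLL}).

These methods are of second order. To reach order three, Ma \cite{Ma22} combined
Cayley transforms with the two-step Ulm--Chebyshev iteration of Ezquerro and
Hern\'andez \cite{EH}. Related two-step methods with cubic root-convergence appear
in \cite{WS,Ma26}. Fan, Shen, Luo and Lou \cite{FSLL} combined the Ulm--Chebyshev
iteration with corrections of Aishima's type, and proved that the resulting
Cayley-free algorithm converges locally with root-convergence rate at least three
when \eqref{distinct} holds and $\bm f'(\bm c^*)$ is nonsingular.
Their proof, the only one for this algorithm that we know of, measures the
distance from the computed singular vectors to exact ones. For $m>n$ the exact left
singular vectors are not unique, so a nearest exact matrix is chosen anew after
each step. The argument uses eight lemmas, including an error bound for the SVD, a
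polar decomposition argument that compares successive choices, and entrywise error
estimates. It ends with a simultaneous induction on four inequalities.

The aim of this paper is to prove the same theorem without this apparatus. We
measure the quality of $(\bm c,U,V)$ by the residuals
\begin{equation}\label{res}
U^TU-I,\qquad V^TV-I,\qquad U^TA(\bm c)V-\Sigma^*,
\end{equation}
where $\Sigma^*:=\diag(\sigma_1^*,\dots,\sigma_n^*)\in\R^{m\times n}$.
The corrections in the algorithm are linear in these residuals and cancel them to
first order, except for a diagonal term that is made small by the update of $\bm c$.
Hence the residuals decay cubically and the iterates form a Cauchy sequence. Its
limit solves the ISVP, and equals $\bm c^*$ because $\bm c^*$ is an isolated
solution. The non-uniqueness of singular vectors plays no role, and no Jacobian
matrix after the initial one has to be inverted in the analysis. Under
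\eqref{distinct} and the nonsingularity of $\bm f'(\bm c^*)$, and for sufficiently
accurate initial data, we obtain
\[
\|\bm c^k-\bm c^*\|\le 2\,\|\bm c^0-\bm c^*\|\left(\tfrac12\right)^{3^k},
\]
which contains the estimate of \cite[Theorem 3.1]{FSLL}. Apart from
\eqref{jacobi}, the only tools are the mean value inequality and the inverse
function theorem.

Arguing through residuals is a classical idea, familiar from Kantorovich-type
theorems; see \cite{OR} and, for the Ulm--Chebyshev iteration, \cite{EH}. The
closest precedent we know is the work of Armentano and Yakoubsohn
\cite[Section 1.2]{AY}, who analyze the refinement of the SVD of a fixed matrix by
expanding the same three residuals. Yu, Wang, Shen and Li \cite{YWSL} use a
residual, together with an error bound for the SVD, to study a different,
Cayley-based method for the ISVP. Our contribution is the observation that a
residual argument alone suffices for the algorithm of \cite{FSLL}.

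Section \ref{sec2} states the algorithm in a compact form, and Section \ref{sec3}
contains the proof. For numerical tests we refer to \cite[Section 4]{FSLL}.

\section{The Algorithm}\label{sec2}

We first fix the notation. The symbol $\|\cdot\|$ denotes the Euclidean norm of a
vector and the spectral norm of a matrix. The norm of a tuple is the largest of
the norms of its components. For $\bm a\in\R^n$, $\diag(\bm a)$ is the
$m\times n$ diagonal matrix with diagonal $\bm a$. We use the index sets
\begin{gather*}
\mathcal I_1:=\{(i,j)\mid 1\le i,j\le n,\ i\ne j\},\\
\mathcal I_2:=\{(i,j)\mid 1\le j\le n<i\le m\},\qquad
\mathcal I_3:=\{(i,j)\mid 1\le i\le n<j\le m\}.
\end{gather*}

Let $z=(\bm c,U,V)\in\R^n\times\R^{m\times m}\times\R^{n\times n}$, and let
$\bm u_i$, $\bm v_i$ be the columns of $U$, $V$. These matrices need not be
orthogonal. Denote the three residuals in \eqref{res} by $P=P(z)$, $Q=Q(z)$ and
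$R=R(z)$, in that order. For $1\le i,j\le n$ define $[J(z)]_{ij}:=\bm u_i^TA_j\bm v_i$ and
\begin{equation}\label{g}
[\bm g(z)]_i:=\bm u_i^TA(\bm c)\bm v_i
-\frac{\sigma_i^*}{2}(\bm u_i^T\bm u_i+\bm v_i^T\bm v_i)
=R_{ii}-\frac{\sigma_i^*}{2}(P_{ii}+Q_{ii}).
\end{equation}
Since $A(\cdot)$ is affine,
\begin{equation}\label{affine}
\bm g(\tilde{\bm c},U,V)=\bm g(z)+J(z)(\tilde{\bm c}-\bm c)
\qquad\text{for all }\tilde{\bm c}\in\R^n .
\end{equation}
The corrections $X=X(z)\in\R^{m\times m}$ and $Y=Y(z)\in\R^{n\times n}$ are the
following linear functions of $(P,Q,R)$:
\begin{align}
X_{ij}&:=\begin{cases}
\dfrac{\sigma_i^*R_{ji}+\sigma_j^*R_{ij}-(\sigma_j^*)^2P_{ij}-\sigma_i^*\sigma_j^*Q_{ij}}
{(\sigma_i^*)^2-(\sigma_j^*)^2},&(i,j)\in\mathcal I_1,\\[2ex]
P_{ij}-R_{ij}/\sigma_j^*,&(i,j)\in\mathcal I_2,\\
R_{ji}/\sigma_i^*,&(i,j)\in\mathcal I_3,\\
P_{ij}/2,&\text{otherwise},
\end{cases}\label{X}\\[1ex]
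Y_{ij}&:=\begin{cases}
\dfrac{\sigma_i^*R_{ij}+\sigma_j^*R_{ji}-\sigma_i^*\sigma_j^*P_{ij}-(\sigma_j^*)^2Q_{ij}}
{(\sigma_i^*)^2-(\sigma_j^*)^2},&(i,j)\in\mathcal I_1,\\[2ex]
Q_{ii}/2,&i=j.
\end{cases}\label{Y}
\end{align}
Given $B\in\R^{n\times n}$, one \emph{step} first updates $\bm c$ and then corrects
$U$ and $V$:
\begin{equation}\label{step}
\begin{gathered}
\tilde{\bm c}:=\bm c-B\bm g(z),\qquad \tilde z:=(\tilde{\bm c},U,V),\\
S_B(z):=\bigl(\tilde{\bm c},\ U(I-X(\tilde z)),\ V(I-Y(\tilde z))\bigr).
\end{gathered}
\end{equation}

\begin{algorithm}[The Cayley-free two-step algorithm of \cite{FSLL}]\label{alg}
\leavevmode
\begin{enumerate}
\item Choose $\bm c^0\in\R^n$ and $B_0\in\R^{n\times n}$. Compute orthogonal
matrices $U_0$, $V_0$ with
$U_0^TA(\bm c^0)V_0=\diag(\sigma_1(\bm c^0),\dots,\sigma_n(\bm c^0))$. Set
$z_0:=(\bm c^0,U_0,V_0)$ and $J_0:=J(z_0)$.
\item For $k=0,1,\dots$, compute
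\begin{gather*}
\bar z_k:=S_{B_k}(z_k),\qquad
z_{k+1}=(\bm c^{k+1},U_{k+1},V_{k+1}):=S_{B_k}(\bar z_k),\\
J_{k+1}:=J(z_{k+1}),\qquad
B_{k+1}:=B_k+B_k(2I-J_{k+1}B_k)(I-J_{k+1}B_k).
\end{gather*}
\end{enumerate}
\end{algorithm}

\begin{remark}
This is \cite[Algorithm 2]{FSLL}. In the notation used there,
$\bar z_k=(\overline{\bm c}^k,\overline U_k,\overline V_k)$,
$\bm g(z_k)=J_k\bm c^k+\bm b^k$ and $\bm g(\bar z_k)=\bm\rho^k$. The pairs
$(\overline X_k,\overline Y_k)$ and $(\overline E_k,\overline F_k)$ are the
corrections \eqref{X}--\eqref{Y} at $(\overline{\bm c}^k,U_k,V_k)$ and
$(\bm c^{k+1},\overline U_k,\overline V_k)$, respectively. Formulas (2.34) and
(2.38) of \cite{FSLL} print $W_k$ in place of $\overline W_k$. We read them with
$\overline W_k$, as both their derivation from (2.29)--(2.31) and the convergence
proof in that paper require.
\end{remark}

\section{Convergence Analysis}\label{sec3}

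The speed of convergence is measured as in \cite[Chapter 9]{OR}.

\begin{definition}\label{root}
Suppose that $\bm x^k\to\bm x^*$. Put
$R_1:=\limsup_k\|\bm x^k-\bm x^*\|^{1/k}$ and
$R_p:=\limsup_k\|\bm x^k-\bm x^*\|^{1/p^k}$ for $p>1$. The \emph{root-convergence
rate} of $\{\bm x^k\}$ is $\inf\{p\ge1\mid R_p=1\}$, where $\inf\emptyset:=\infty$.
\end{definition}

The first lemma records the linear equations that the corrections were designed
to solve (cf.\ \cite[(2.11)--(2.13)]{FSLL}), together with what remains on the diagonal.

\begin{lemma}\label{lem1}
At every $z$,
\begin{equation}\label{lin}
X^T+X=P,\qquad Y^T+Y=Q,\qquad X^T\Sigma^*+\Sigma^*Y=R-\diag(\bm g(z)).
\end{equation}
\end{lemma}

\begin{proof}
Note that $P$ and $Q$ are symmetric. The $(i,j)$ entry of $X^T\Sigma^*+\Sigma^*Y$
is $\sigma_j^*X_{ji}+\sigma_i^*Y_{ij}$ if $i\le n$, and $\sigma_j^*X_{ji}$ if $i>n$.

Let $(i,j)\in\mathcal I_1$ and $d:=(\sigma_i^*)^2-(\sigma_j^*)^2$. In \eqref{X},
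$X_{ij}$ and $X_{ji}$ have denominators $d$ and $-d$, and their numerators differ
by $dP_{ij}$. So $X_{ij}+X_{ji}=P_{ij}$, and likewise $Y_{ij}+Y_{ji}=Q_{ij}$. Moreover,
\begin{align*}
d(\sigma_j^*X_{ji}+\sigma_i^*Y_{ij})
={}&-\sigma_j^*\bigl(\sigma_j^*R_{ij}+\sigma_i^*R_{ji}
-(\sigma_i^*)^2P_{ij}-\sigma_i^*\sigma_j^*Q_{ij}\bigr)\\
&+\sigma_i^*\bigl(\sigma_i^*R_{ij}+\sigma_j^*R_{ji}
-\sigma_i^*\sigma_j^*P_{ij}-(\sigma_j^*)^2Q_{ij}\bigr)=dR_{ij}.
\end{align*}
If $(i,j)\in\mathcal I_2$, then $\sigma_j^*X_{ji}=R_{ij}$ and
$X_{ij}+X_{ji}=P_{ij}$. The remaining entries of the first two identities follow
from the last lines of \eqref{X} and \eqref{Y}. Finally,
$\sigma_i^*(X_{ii}+Y_{ii})=\sigma_i^*(P_{ii}+Q_{ii})/2=R_{ii}-[\bm g(z)]_i$
for $i\le n$, by \eqref{g}.
\end{proof}

We follow two nonnegative quantities,
\[
e(z):=\|P(z)\|+\|Q(z)\|+\|R(z)\|,\qquad
\varepsilon(z,B):=e(z)+\|I-J(z)B\| .
\]
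For functions $a$ and $b\ge0$ of $(z,B)$, we write $a=O(b)$ if for every bounded
set of pairs $(z,B)$ there is a constant $C$ such that $\|a\|\le Cb$ on that set.
No smallness is assumed. The maps $P,Q,R,\bm g,J,X,Y$ and $(z,B)\mapsto S_B(z)$ are
polynomial in the entries of $(z,B)$, hence bounded and Lipschitz continuous on
bounded sets. In particular $\varepsilon=O(1)$, and $(S_B(z),B)$ ranges over a
bounded set whenever $(z,B)$ does. In the next two lemmas, $e$ and $\varepsilon$
stand for $e(z)$ and $\varepsilon(z,B)$.

\begin{lemma}\label{lem2}
We have $S_B(z)-z=O(e)$ and $e(S_B(z))=O(\varepsilon e)$.
\end{lemma}

\begin{proof}
Let $\tilde z$ be as in \eqref{step}, let $z^+:=S_B(z)$, and let $P,Q,R,X,Y$ be
evaluated at $\tilde z$. By \eqref{g}, $\bm g(z)=O(e)$, so $\tilde z-z=O(e)$. By
Lipschitz continuity $P,Q,R$ are $O(e)$, and by linearity so are $X$ and $Y$. This
gives $z^+-z=O(e)$.

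For matrices $D,E,M,N$ of matching sizes,
\[
(I-M)^T(D+E)(I-N)-D=\bigl[E-M^TD-DN\bigr]+\bigl[M^T(D+E)N-M^TE-EN\bigr].
\]
Take $(D,E,M,N)$ to be $(I,P,X,X)$, $(I,Q,Y,Y)$ and $(\Sigma^*,R,X,Y)$ in turn. The
left-hand side is then $P(z^+)$, $Q(z^+)$ and $R(z^+)$, respectively. The second
bracket is $O(e^2)$ in each case, and the first is given by Lemma \ref{lem1}. Thus
\[
P(z^+)=O(e^2),\qquad Q(z^+)=O(e^2),\qquad R(z^+)=\diag(\bm g(\tilde z))+O(e^2).
\]
By \eqref{affine}, $\bm g(\tilde z)=(I-J(z)B)\bm g(z)=O(\varepsilon e)$. Since
$e\le\varepsilon$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem3}
Let $(z',B')$ be the result of one iteration of Algorithm \ref{alg} applied to
$(z,B)$. For every bounded set $\Omega$ there is $K\ge1$ such that, for all
$(z,B)\in\Omega$,
\begin{gather}
\|z'-z\|\le Ke,\qquad \|B'-B\|\le K\varepsilon,\label{move}\\
e(z')\le(K\varepsilon)^2e,\qquad
K\varepsilon(z',B')\le(K\varepsilon)^3.\label{cubic}
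\end{gather}
\end{lemma}

\begin{proof}
Put $\bar z:=S_B(z)$, so that $z'=S_B(\bar z)$. By Lemma \ref{lem2},
$\bar z-z=O(e)$ and $e(\bar z)=O(\varepsilon e)=O(e)$. As $J$ is Lipschitz
continuous on bounded sets, $\varepsilon(\bar z,B)=O(\varepsilon)$. Applying Lemma
\ref{lem2} at $(\bar z,B)$, we get
\[
z'-z=(z'-\bar z)+(\bar z-z)=O(e),\qquad
e(z')=O\bigl(\varepsilon(\bar z,B)\,e(\bar z)\bigr)=O(\varepsilon^2e).
\]
Hence $F:=I-J(z')B=I-J(z)B+O(e)=O(\varepsilon)$. The update of $B$ reads
$B'=B(I+F+F^2)$, so $B'-B=O(\varepsilon)$ and
\[
I-J(z')B'=I-(I-F)(I+F+F^2)=F^3 .
\]
Therefore $\varepsilon(z',B')=O(\varepsilon^3)$. Any $K\ge1$ that exceeds the
constants implied on $\Omega$ satisfies \eqref{move} and \eqref{cubic}.
\end{proof}

We can now prove the main result. For any $r\in(0,\mu]$, it gives the statement of
\cite[Theorem 3.1]{FSLL}, namely $\|\bm c^k-\bm c^*\|\le Lr(1/2)^{3^k}$ whenever
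$\|\bm c^0-\bm c^*\|<r$ and $\|I-B_0J_0\|\le\mu$, with $L=2$.

\begin{theorem}\label{main}
Assume \eqref{distinct}, and let $\bm c^*$ be a solution of the ISVP at which
$\bm f'(\bm c^*)$ is nonsingular. Then there is $\mu>0$ with the following
property. If
\[
\|\bm c^0-\bm c^*\|\le\mu\qquad\text{and}\qquad\|I-B_0J_0\|\le\mu,
\]
then, for any choice of the initial SVD, Algorithm \ref{alg} is well defined and
\begin{equation}\label{bound}
\|\bm c^k-\bm c^*\|\le2\,\|\bm c^0-\bm c^*\|\left(\tfrac12\right)^{3^k},
\qquad k=0,1,\dots.
\end{equation}
In particular, $\{\bm c^k\}$ converges to $\bm c^*$ with root-convergence rate at
least three.
\end{theorem}

\begin{proof}
The algorithm is well defined because its only denominators are fixed numbers,
which are nonzero by \eqref{distinct}.

By the continuity of $\bm f'$ and the inverse function theorem, there are
$r_1\in(0,1]$ and $\eta\ge1$ such that, on the closed ball $\mathcal B$ with center
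$\bm c^*$ and radius $r_1$, formula \eqref{jacobi} holds, $\|\bm f'(\bm c)\|\le\eta$,
$\|\bm f'(\bm c)^{-1}\|\le\eta$, and $\bm c^*$ is the only zero of $\bm f$. Let $K$
be the constant of Lemma \ref{lem3} for
\[
\Omega:=\{(z,B)\mid \bm c\in\mathcal B,\ \|U\|\le2,\ \|V\|\le2,\ \|B\|\le2\eta+1\},
\]
and set
\[
\theta:=\frac{r_1}{4K\eta}\le\frac{r_1}{4},\qquad
\mu:=\frac{\theta}{2K\eta^2}\le\frac{r_1}{8}.
\]
Write $e_k:=e(z_k)$ and $\varepsilon_k:=\varepsilon(z_k,B_k)$. We claim that, for
every $k\ge0$,
\begin{equation}\label{claim}
(z_k,B_k)\in\Omega,\qquad K\varepsilon_k\le\theta^{3^k},\qquad
e_k\le\theta^{3^k-1}e_0 .
\end{equation}

Since $U_0,V_0$ come from an SVD, we have $P(z_0)=0$, $Q(z_0)=0$,
$R(z_0)=\diag(\bm f(\bm c^0))$ and $J_0=\bm f'(\bm c^0)$. Consequently
\begin{gather*}
e_0\le\|\bm f(\bm c^0)\|\le\eta\|\bm c^0-\bm c^*\|,\qquad
\|B_0\|\le\|B_0J_0\|\,\|J_0^{-1}\|\le2\eta,\\
\|I-J_0B_0\|=\|J_0(I-B_0J_0)J_0^{-1}\|\le\eta^2\mu .
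\end{gather*}
So $K\varepsilon_0\le2K\eta^2\mu=\theta$, and \eqref{claim} holds for $k=0$.

Suppose that \eqref{claim} holds for the indices $0,\dots,k$. The two inequalities
for $k+1$ follow at once from \eqref{cubic}. By \eqref{move} and
$e_j\le\varepsilon_j$,
\[
\|(z_{k+1},B_{k+1})-(z_0,B_0)\|\le\sum_{j=0}^kK\varepsilon_j
\le\sum_{j=0}^k\theta^{3^j}\le2\theta\le\frac{r_1}{2}.
\]
As $\|\bm c^0-\bm c^*\|\le r_1/2$, $\|U_0\|=\|V_0\|=1$ and $\|B_0\|\le2\eta$, this
gives $(z_{k+1},B_{k+1})\in\Omega$. The claim is proved.

From \eqref{move} and \eqref{claim} we obtain
\begin{equation}\label{tail}
\sum_{j\ge k}\|z_{j+1}-z_j\|\le Ke_0\sum_{j\ge k}\theta^{3^j-1}
\le2K\eta\,\theta^{3^k-1}\|\bm c^0-\bm c^*\| .
\end{equation}
Thus $z_k$ converges to some $z_\infty=(\bm c^\infty,U_\infty,V_\infty)$ with
$\bm c^\infty\in\mathcal B$ and $e(z_\infty)=0$. The latter says that $U_\infty$ and
$V_\infty$ are orthogonal and $U_\infty^TA(\bm c^\infty)V_\infty=\Sigma^*$. Hence
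$\bm f(\bm c^\infty)=0$, and so $\bm c^\infty=\bm c^*$.

It follows that $\|\bm c^k-\bm c^*\|$ is at most the right-hand side of
\eqref{tail}. For $k\ge1$ this yields \eqref{bound}, because $2K\eta\theta\le\frac12$
and $\theta^{3^k-2}\le(\frac12)^{3^k-2}$. For $k=0$, \eqref{bound} is an equality.
Finally, \eqref{bound} gives $R_p=0$ for $1\le p<3$ in Definition \ref{root}, so the
root-convergence rate is at least three.
\end{proof}

\begin{remark}
Under the hypotheses of Theorem \ref{main}, \eqref{move} and \eqref{claim} also show
that $(z_k,B_k)$ has a limit $(z_\infty,B_\infty)$ and lies within
$2\theta^{3^k}$ of it. Since $\varepsilon_k\to0$, we have
$B_\infty=\bm f'(\bm c^*)^{-1}$. So $U_k$, $V_k$ and $B_k$ all converge with
root-convergence rate at least three. This includes the last $m-n$ columns of $U_k$,
although the problem does not determine their limit uniquely.
\end{remark}

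\end{document}
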